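# Identifying Arbitrary Linear Dynamical Systems from One Trajectory: Fundamental Limits and Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of $A\in\mathbb R^{d\times d}$ from one trajectory of $X_{t+1}=AX_t+W_t$ with Gaussian noise. Existing guarantees for ordinary least squares (OLS) can require order $d^2$ samples even for stable systems of bounded norm, and OLS is inconsistent on some unstable systems. We determine the minimax rate with no assumption on the spectrum of $A$. When the noise covariance is known and $\|A\|\le K$ with $K\geq 1$, the optimal operator norm error from $T$ samples is of order $\min\{K,K^2\sqrt{d/T}\}$. It is attained by a single linear regression: drop every second sample, and regress the dropped samples on their two retained neighbours.

We also show that knowledge of the noise covariance is essential. Without it, no estimator is consistent for all systems, and marginally stable systems with arbitrary initial state require $\tilde\Theta(d^2)$ samples. In particular, OLS is suboptimal by a factor of $d$ on marginally stable systems.

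## 1 Introduction

Most guarantees for regression assume that the noise has no influence on the covariates. In system identification the opposite holds, since the noise in one response becomes part of every later covariate. The basic example is the system $X_{t+1}=AX_t+W_t$, observed along one trajectory. It underlies much of learning-based control and time series econometrics. Even for this model, finite sample guarantees have depended on spectral assumptions about the unknown matrix.

There is a large literature on OLS for this problem. For strictly stable systems, Jedra and Proutiere [5] obtain optimal rates after a burn-in period governed by $\sum_s\|A^s\|$. This sum can be exponential in $d$ when $\|A\|=2$. For spectral radius $\rho(A)\le1$, Simchowitz et al. [2] remove the mixing assumption. Their bound requires

$$T/k\gtrsim d\log d+\log\det(\Gamma_T\Gamma_k^{-1})\quad\text{for some }k,\qquad \Gamma_t=\sum_{s<t}A^s(A^s)^\top .$$

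When $A$ is twice the shift matrix, this forces $T\gtrsim d^2$. Tsiamis and Pappas [6] study when the sample complexity is polynomial in $d$, and Naeem and Pajic [10] study the ill-conditioning caused by large Jordan blocks.

For unstable systems, the results of Faradonbeh et al. [4] and Sarkar and Rakhlin [3] require $A$ to be *regular*: each eigenvalue outside the unit circle must have geometric multiplicity one. Without regularity OLS is inconsistent, already for $A=2I_2$ [3, 7, 8]. Phillips and Magdalinos [8] give an instrumental variable method with asymptotic guarantees for systems with common explosive roots. Resetting the system also avoids the difficulty [9]. To our knowledge, no single-trajectory estimator was known to be uniformly consistent over $\{\|A\|\le2\}$.

These works leave two questions open: 1) what is the minimax rate over all systems of bounded norm, and is it attained by an efficient algorithm? 2) is the requirement $T\gtrsim d^2$ for marginally stable systems real?

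We answer both. Our sample splitting resembles that in the study of Markovian regression by Bresler, Jain, Nagaraj, Netrapalli and Wu [1]. Their data drop and parallel SGD algorithms split a trajectory into interleaved subsequences. They show that when the noise is independent of the whole covariate chain, the mixing time disappears from the variance. Their model excludes system identification, where the noise drives the chain. We observe that dropping every second sample turns system identification *exactly* into a problem with independent noise, provided that the dropped samples are used as the responses.

The conditional independence behind this step is classical. It appears in exact tests for scalar autoregressions [11, 12] and in Besag's coding method [13]. Our contribution is to use it for uniform, dimension-optimal identification, and to prove the accompanying lower bounds.

| Setting | Systems | Algorithm | Lower/upper | Samples for error $\epsilon$ |
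|---|---|---|---|---|
| Known covariance | $\Vert A\Vert\le K$ | Any | Lower | $K^4d/\epsilon^2$ (Theorem 1) |
| | | Algorithm 1 | Upper | $K^4d/\epsilon^2$ (Theorem 5) |
| Unknown covariance | $\Vert A\Vert\le 2$ | Any | Lower | $\infty$ (Theorem 2) |
| | $\Vert A\Vert\le3$, $\rho(A)\le1$ | Any | Lower | $d^2$ (Theorem 3) |
| | | OLS | Upper | $d^2\log d$ (Theorem 4) |
| Arbitrary disturbances | $\Vert A\Vert\le K$ | Algorithm 2 | Upper | $K^4(1+\sigma)^2d/\epsilon^2$ (Theorem 6) |

**Table 1.** The settings are defined in Section 2. Universal constants are omitted, $K\ge1$, and $\epsilon\le cK$. In the unknown covariance rows, $\epsilon$ is a small constant.

### 1.1 Notation and Gaussian Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\sigma_{\min}$ for the least singular value, and $M^\dagger$ for the pseudoinverse. The letters $c,C$ denote positive universal constants that may change from line to line. For $\delta\in(0,1/2)$, set $d_\delta=d+\log(1/\delta)$. A *standard* matrix has i.i.d. $\mathcal N(0,1)$ entries. We use three well-known facts; see [17] for the first two.

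- **(G1)** If $G$ is a standard $m\times p$ matrix, then with probability at least $1-2e^{-s^2/2}$ we have $\|G\|\le\sqrt m+\sqrt p+s$ and $\sigma_{\min}(G)\ge\sqrt m-\sqrt p-s$.
- **(G2)** There is a set $\mathcal U$ of at most $9^p$ unit vectors in $\mathbb R^p$ such that $\|Q\|\le2\max_{u\in\mathcal U}u^\top Qu$ for every $Q\succeq0$.
- **(G3)** A $\chi^2$ variable with $k$ degrees of freedom and any noncentrality is at most $k/2$ with probability at most $e^{-k/16}$.

## 2 Problem Formulation and Main Results

We observe $X_0,\dots,X_T\in\mathbb R^d$, where $X_0$ is deterministic and arbitrary, and

$$X_{t+1}=AX_t+W_t. \tag{1}$$

The goal is to estimate $A$ in operator norm. As in earlier work on unstable systems, observations and arithmetic are exact.

### 2.1 Problem Settings

- **Known covariance.** The $W_t$ are i.i.d. $\mathcal N(0,I)$. Any known nonsingular covariance reduces to this case by a change of coordinates.
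- **Unknown covariance.** The $W_t$ are i.i.d. $\mathcal N(0,\Sigma)$, and the estimator knows only that $\frac14I\preceq\Sigma\preceq I$.
- **Arbitrary disturbances.** The dynamics are $X_{t+1}=AX_t+U_t+W_t$, with observed i.i.d. inputs $U_t\sim\mathcal N(0,I)$. The sequence $(W_t)$ is independent of $(U_t)$ and satisfies $\|\sum_{t<T}W_tW_t^\top\|\le\sigma^2T$. It is otherwise unrestricted.

### 2.2 Main Results

- With known covariance, $d\ge4$, $K\ge1$ and $\delta\le1/8$, the minimax error at confidence $1-\delta$ over $\{\|A\|\le K\}$ is
$$\Theta\Big(\min\big\{K,\ K^2\sqrt{d_\delta/T}\big\}\Big). \tag{2}$$
There are no logarithmic factors and no conditions on the eigenvalues (Sections 3.1 and 5.1).
- With unknown covariance, identification is impossible in general. For marginally stable systems it takes $\tilde\Theta(d^2)$ samples. OLS does not use the covariance, so it inherits both lower bounds (Sections 3.2, 3.3 and 4).
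- With observed Gaussian inputs, the rate $\sqrt{d/T}$ holds for every system, with no distributional assumption on the disturbances (Section 5.2).

## 3 Information Theoretic Minimax Lower Bounds

### 3.1 A Tight Minimax Lower Bound for Known Covariance

**Theorem 1.** *Let $d\ge4$, $K\ge1$, $T\ge1$, $\delta\le1/8$ and $X_0=0$. For every estimator $\hat A$ there is a symmetric $A$ with $\|A\|\le K$ such that, with probability at least $\delta$,*
$$\|\hat A-A\|\ge c\min\big\{K,\ K^2\sqrt{d_\delta/T}\big\}.$$
*For $K\ge2$, one can take $A$ to be $K$ times an orthogonal matrix. For $K<2$, one can take $\|A\|=1/2$.*

For unstable multiples of orthogonal matrices, the lower bound of [2] decays exponentially in $T$. Theorem 1 shows that the true rate is $T^{-1/2}$, and that the problem becomes harder as $K$ grows.

The proof uses matrices with eigenvalues $\pm K$. The trajectory explodes in only two directions. In the remaining directions it behaves like a stable system with eigenvalues $\pm1/K$, and the eigenspaces must be learned from this weak signal. See Appendix B.1.

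### 3.2 No Consistent Estimator for Unknown Covariance

For a unit vector $u\in\mathbb R^2$, let
$$A_u=2uu^\top+\tfrac12(I-uu^\top),\qquad \Sigma_u=uu^\top+\tfrac14(I-uu^\top).$$

**Theorem 2.** *Let $d=2$ and $X_0=0$. Suppose that for every $u$, the estimators $\hat A_T$ converge in probability to $A_u$ under $(A_u,\Sigma_u)$. Then under $(A,\Sigma)=(2I,I)$ we have $\|\hat A_T-2I\|\to3/2$ in probability.*

Every $A_u$ is regular. Thus the known failure of OLS is shared by every method that is consistent on regular systems without knowing $\Sigma$. See Appendix B.2.

### 3.3 A Quadratic Lower Bound for Marginally Stable Systems

**Theorem 3.** *Let $d\ge C$ and $T\le d^2/200$. There is an initial state $X_0$ with the following property. For every estimator $\hat A$ there is a pair $(A,\Sigma)$ with*
$$\rho(A)\le1,\qquad\|A\|\le3,\qquad\tfrac78I\preceq\Sigma\preceq I,$$
*under which $\|\hat A-A\|\ge1/30$ with probability at least $2/5$.*

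As in the lower bounds of [1], we build two chains with different parameters that produce nearly the same data. The first is a chain of $d/3$ integrators. The second is its closed loop under a linear quadratic regulator with a tiny state cost. For order $d^2$ steps, their trajectories have almost the same law modulo polynomials of low degree. The other $2d/3$ coordinates generate a random polynomial that hides the difference. The construction uses a large initial state. See Appendix B.3.

## 4 Sub-Optimality of OLS

Let $\hat A_{\rm ols}$ minimize $\sum_{t<T}\|X_{t+1}-A'X_t\|^2$ over $A'$. We determine its worst-case sample complexity on marginally stable systems up to a logarithm.

**Theorem 4.** *Let the noise be $\mathcal N(0,I)$.*

1. *If $d\ge C$ and $Cd\le T\le d^2/200$, there are $X_0$ and $A$, with $\rho(A)\le1$ and $\|A\|\le4$, such that $\|\hat A_{\rm ols}-A\|\ge1/33$ with probability at least $2/5$.*
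2. *If $\rho(A)\le1$, $\|A\|\le K$ with $K\ge1$, and $T\ge Cd$, then for every $X_0$, with probability at least $0.9$,*
$$\|\hat A_{\rm ols}-A\|\le CKd\sqrt{\log(2KT)/T}.$$

OLS commutes with changes of coordinates, so part 2 also holds in the unknown covariance setting. Its proof adapts the self-normalized analysis of [3] to arbitrary initial states. See Appendix C.

## 5 Data Drop for Arbitrary Linear Dynamics

Let $n=\lfloor T/2\rfloor$. We retain the even samples and form the matrix $Z\in\mathbb R^{n\times2d}$ with rows $(X_{2i}^\top,X_{2i+2}^\top)$ for $0\le i<n$. Let $\Pi$ be the orthogonal projection onto the column space of $Z$.

### 5.1 Data Drop with Interpolation for Known Covariance

Put $D=(I+A^\top A)^{-1}$. Lemma 1 below shows that the dropped samples satisfy

$$X_{2i+1}=DA\,X_{2i}+DA^\top X_{2i+2}+D^{1/2}\xi_i. \tag{3}$$

Here the $\xi_i$ are i.i.d. $\mathcal N(0,I)$ and independent of *all* retained samples, past and future. Regression therefore estimates $DA$, and its residuals estimate $D$.

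> **Algorithm 1: Data Drop with Interpolation**
>
> **Require:** $X_0,\dots,X_T$.
> 1. Let $Y\in\mathbb R^{n\times d}$ have rows $X_{2i+1}^\top$.
> 2. Let $\hat F$ consist of the first $d$ columns of $(Z^\dagger Y)^\top$.
> 3. Set $\hat D=Y^\top(I-\Pi)Y/(n-2d)$.
>
> **Return** $\hat A=\hat D^{-1}\hat F$.

**Theorem 5 (Data Drop with Interpolation).** *In the known covariance setting, let $A$ and $X_0$ be arbitrary, and let $T\ge Cd_\delta$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\|\hat A-A\|\le C(1+\|A\|)^2\sqrt{d_\delta/T}.$$

**Proof sketch (proof in Appendix A.1).** Given $Z$, equation (3) is a Gaussian regression with fixed design. It remains to bound $\sigma_{\min}(Z)$ from below. The trajectory contains an independent white noise component of size $1/(1+\|A\|)$. We apply a net argument to the *inverse* Gram matrix, so the size of the rest of the trajectory never enters.

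**Remarks.**

- The algorithm has no tuning parameters and uses $O(Td^2)$ arithmetic operations.
- Theorems 1 and 5 give (2). When $K$ is the smaller term, or $T<Cd_\delta$, use the estimator $\hat A=0$.
- Systems $X_{t+1}=AX_t+BU_t+W_t$ with unknown $B$ and observed i.i.d. standard Gaussian inputs are also covered. Apply the theorem to the state $(X_t,U_t)$.
- OLS has faster rates on some systems, and these can be kept when a bound on $\|A\|$ is known. Let $r$ be the resulting error bound in Theorem 5. Return $\hat A_{\rm ols}$ if it is within $2r$ of $\hat A$, and return $\hat A$ otherwise. With probability $1-\delta$, the error is at most $\min\{3r,\|\hat A_{\rm ols}-A\|\}$.

### 5.2 Data Drop with Instruments for Arbitrary Disturbances

Earlier methods for non-stochastic disturbances include [15], which assumes $\rho(A)\le1$, and [16], which handles unstable systems and adversarial disturbances using exponentially large inputs. When every coordinate receives an input and the disturbances are oblivious, inputs of unit variance suffice.

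> **Algorithm 2: Data Drop with Instruments**
>
> **Require:** $X_0,\dots,X_T$ and $U_0,\dots,U_{T-1}$.
> 1. Let $U^0,U^1\in\mathbb R^{n\times d}$ have rows $U_{2i}^\top$ and $U_{2i+1}^\top$, respectively.
>
> **Return** $\hat A=(\Pi U^1)^\dagger\,\Pi U^0$.

**Theorem 6 (Data Drop with Instruments).** *In the arbitrary disturbance setting, let $\kappa=(1+\|A\|)(1+\sigma)$ and $T\ge C\kappa^2d_\delta$. With probability at least $1-\delta$, Algorithm 2 satisfies*
$$\|\hat A-A\|\le C(1+\|A\|)\,\kappa\sqrt{d_\delta/T}.$$

See Appendix A.2 for the proof.

## 6 Conclusion

Data drop reduces the identification of any linear system with known Gaussian noise to a regression with independent noise, and this reduction attains the minimax rate. Without the noise covariance, marginally stable systems cost an extra factor of $d$, and general systems cannot be identified.

Two questions remain open. We do not know whether Theorem 5 extends to non-Gaussian noise in the absence of inputs. We also do not know whether Theorem 3 holds with $X_0=0$.

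## A Upper Bounds via Data Drop: Proofs

In this appendix, $K=\|A\|$.

### A.1 Known Covariance

**Lemma 1.** *Let $S_i=AW_{2i}+W_{2i+1}$ and $E_i=W_{2i}-A^\top W_{2i+1}$. The $E_i$ are i.i.d. $\mathcal N(0,D^{-1})$, and the family $(E_i)$ is independent of the family $(S_i)$. Equation (3) holds with $\xi_i=D^{1/2}E_i$, and $(\xi_i)$ is independent of $Z$.*

*Proof.* The pairs $(S_i,E_i)$ are i.i.d. and jointly Gaussian. They satisfy
$$\mathbb E\,E_iS_i^\top=A^\top-A^\top=0,\qquad \mathbb E\,E_iE_i^\top=I+A^\top A.$$
This proves the first claim. Since $X_{2i+2}=A^2X_{2i}+S_i$, the matrix $Z$ is a function of $(S_i)$. Finally, substituting $W_t=X_{t+1}-AX_t$ gives
$$E_i=D^{-1}X_{2i+1}-AX_{2i}-A^\top X_{2i+2},$$
which is (3). ∎

The next lemma uses the distance-to-a-subspace argument from smoothed analysis [14].

**Lemma 2.** *Let $M$ be any fixed $m\times p$ matrix with $m\ge2p$, and let $G$ be standard. Then*
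$$\mathbb P\big(\sigma_{\min}(M+G)^2<m/8\big)\le9^pe^{-m/32}.$$

*Proof.* The matrix $H=M+G$ has full column rank almost surely. For a unit vector $u$, the Schur complement formula gives
$$u^\top(H^\top H)^{-1}u=\operatorname{dist}\big(Hu,H(u^\perp)\big)^{-2}.$$
The vector $Gu$ is independent of the restriction of $G$ to $u^\perp$. Given that restriction, the squared distance is a noncentral $\chi^2$ variable with $m-p+1\ge m/2$ degrees of freedom. By (G3), it exceeds $m/4$ except with probability $e^{-m/32}$. A union bound over the net in (G2) gives $\|(H^\top H)^{-1}\|\le8/m$. ∎

**Lemma 3.** *Let $\mathbf X$ have rows $X_0^\top,\dots,X_{T-1}^\top$. If $T\ge Cd_\delta$, then with probability at least $1-\delta/3$, both $\sigma_{\min}(Z)$ and $\sigma_{\min}(\mathbf X)$ are at least $c\sqrt T/(1+K)$.*

*Proof.* The map $(X_1,\dots,X_T)\mapsto(W_0,\dots,W_{T-1})$ is affine. Its linear part $L$ is block bidiagonal with blocks $I$ and $-A$, so $\|L\|\le1+K$. Hence $(X_1,\dots,X_T)$ is Gaussian with covariance $(L^\top L)^{-1}\succeq(1+K)^{-2}I$. We may therefore realize it as
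$$(1+K)X_t=M_t+G_t,\qquad1\le t\le T,$$
where the $G_t$ are i.i.d. $\mathcal N(0,I)$ and independent of $(M_t)$.

The rows of $Z$ with odd $i$ use the disjoint pairs of times $(2,4),(6,8),\dots$. Condition on $(M_t)$ and apply Lemma 2 to these $\lfloor n/2\rfloor$ rows, with $p=2d$. Adding the other rows cannot decrease $\sigma_{\min}$. For $\mathbf X$, apply Lemma 2 to the rows with $t\ge1$. ∎

**Proof of Theorem 5.** By Lemma 1,
$$Y=Z\,[DA\ \ DA^\top]^\top+\Xi D^{1/2},$$
where $\Xi$ is standard and independent of $Z$. Condition on a value of $Z$ that satisfies the bound of Lemma 3. Then
$$\hat F=DA+D^{1/2}H,\qquad\hat D=D^{1/2}QD^{1/2},$$
where $H$ is a block of $(Z^\dagger\Xi)^\top$ and $Q=\Xi^\top(I-\Pi)\Xi/(n-2d)$.

In orthonormal bases of the ranges of $\Pi$ and $I-\Pi$, the matrices $\Pi\Xi$ and $(I-\Pi)\Xi$ are standard, of sizes $2d\times d$ and $(n-2d)\times d$. By (G1), with probability at least $1-2\delta/3$,
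$$\|H\|\le\frac{\|\Pi\Xi\|}{\sigma_{\min}(Z)}\le C(1+K)\sqrt{d_\delta/T},\qquad\|Q-I\|\le C\sqrt{d_\delta/T}\le\tfrac12 .$$
A direct computation gives
$$\hat A-A=D^{-1/2}Q^{-1}\big[(I-Q)D^{1/2}A+H\big].$$
The theorem follows from $\|D^{-1/2}\|\le1+K$, $\|Q^{-1}\|\le2$ and $\|D^{1/2}A\|\le K$. ∎

### A.2 Arbitrary Disturbances

**Proof of Theorem 6.** Condition on $(W_t)$, and define $W^0,W^1$ in the same way as $U^0,U^1$. Let $E=U^0-U^1A$. Whenever $\Pi U^1$ has full column rank,
$$\hat A-A=(\Pi U^1)^\dagger\,\Pi E. \tag{4}$$

The matrix $Z$ is a function of the vectors $AU_{2i}+U_{2i+1}$. By the computation in Lemma 1, it is independent of $E$, whose rows are i.i.d. $\mathcal N(0,I+A^\top A)$.

Let $H$ have rows $(X_{2i+2}-A^2X_{2i})^\top$. Its columns lie in the range of $\Pi$. Moreover, $H=U^1+M$, where $M=(U^0+W^0)A^\top+W^1$ is independent of $U^1$.

We have $\operatorname{rank}\Pi\le2d$ and $\operatorname{rank}M\le d$. So by (G1), with probability at least $1-\delta$,
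$$\|\Pi E\|\le C(1+K)\sqrt{d_\delta},\qquad\|M^\top U^1\|\le C\|M\|\sqrt{d_\delta},$$
and all singular values of $U^0$ and $U^1$ lie in $[\sqrt n/2,2\sqrt n]$.

On this event $\|M\|\le2\kappa\sqrt n$ and $\|H\|\le4\kappa\sqrt n$. For every unit vector $v$,
$$\|\Pi U^1v\|\ge\frac{\langle Hv,U^1v\rangle}{\|H\|}\ge\frac{n/4-C\kappa\sqrt{nd_\delta}}{4\kappa\sqrt n}\ge\frac{\sqrt n}{32\kappa}.$$
The last step uses $T\ge C\kappa^2d_\delta$. Substituting into (4) proves the theorem. ∎

## B Minimax Lower Bounds: Proofs

### B.1 Known Covariance

The stationary component of an irregular explosive system was identified in [7, 8]. We need the following exact Gaussian form of it. Write $c_t(a)=a^t-a^{-t}$.

**Lemma 4.** *Let $|a|>1$, $x_0=0$ and $x_{t+1}=ax_t+w_t$, with i.i.d. $\mathcal N(0,1)$ noise. Then*
$$x_t=c_t(a)\,\zeta+y_t/|a|\qquad(t\ge0),$$
*where $\zeta\sim\mathcal N(0,1/(a^2-1))$, and $y$ is an independent trajectory of the scalar system with coefficient $1/a$, unit noise and $y_0=0$.*

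*Proof.* Let $\zeta=\sum_{s\ge0}a^{-s-1}w_s$. For $s\le t$, summing geometric series gives
$$\mathbb E\zeta^2=\frac1{a^2-1},\qquad\mathbb Ex_t\zeta=\frac{c_t(a)}{a^2-1},\qquad\mathbb Ex_sx_t=\frac{a^tc_s(a)}{a^2-1}.$$
Hence the Gaussian process $x_t-c_t(a)\zeta$ is independent of $\zeta$. Its covariance is
$$\frac{a^{-t}c_s(a)}{a^2-1}=a^{-2}\cdot a^{-(t-s)}\,\frac{1-a^{-2s}}{1-a^{-2}},$$
which is the covariance of $y/|a|$. ∎

For a unit vector $v$, let $O_v=I-2vv^\top$.

**Lemma 5.** *Let $k\ge2$, $0<\alpha\le1/2$ and $\delta\le1/8$. Suppose we observe $T$ steps of the system $\alpha O_v$ on $\mathbb R^k$, with unit noise and initial state $0$. For every randomized estimator $\hat O$ there is a $v$ such that, with probability at least $\delta$,*
$$\|\hat O-O_v\|\ge c\min\Big\{1,\ \alpha^{-1}\sqrt{(k+\log(1/\delta))/T}\Big\}.$$

*Proof.* We use two testing bounds [18]. Suppose $M$ laws have pairwise KL divergence at most $\lambda$. Then every test errs under one of them with probability at least $1-(\lambda+\log2)/\log M$. When $M=2$, it also errs under one of them with probability at least $e^{-\lambda}/4$.

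Take $v=(\sqrt{1-\theta^2},\theta u)$, with $u$ a unit vector in $\mathbb R^{k-1}$ and $\theta\le1/2$. If $\varphi$ is the angle between two such vectors $v,v'$, then
$$\|O_v-O_{v'}\|=2\sin\varphi\ge\theta\|u-u'\|,\qquad\|O_v-O_{v'}\|_F^2=8\sin^2\varphi\le32\theta^2.$$
The states have covariance at most $\frac43I$. By the chain rule, the KL divergence between the two trajectory laws is at most
$$\tfrac12\alpha^2T\cdot\tfrac43\cdot32\theta^2\le22\alpha^2T\theta^2.$$

First use two opposite vectors $\pm u$, with $\theta^2=\min\{1/4,\ \log(1/(4\delta))/(22\alpha^2T)\}$. This gives the bound with $\log(1/\delta)$ in place of $k+\log(1/\delta)$, which suffices for $k\le C$.

For larger $k$, also use a $\frac12$-separated set of $e^{ck}$ unit vectors $u$, with $\theta^2=\min\{1/4,\ c'k/(\alpha^2T)\}$ and $c'$ small. This gives the bound with $k$ in place of $k+\log(1/\delta)$, with probability at least $1/2$. Take the larger of the two bounds. ∎

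**Proof of Theorem 1.** For $K<2$, apply Lemma 5 with $k=d$ and $\alpha=1/2$. Now let $K\ge2$. We convert $\hat A$ into an estimator for the problem in Lemma 5, with $k=d-2$ and $\alpha=1/K$.

Let $O=\operatorname{diag}(1,-1)\oplus O_v$. Its eigenspaces $E_+\ni e_1$ and $E_-\ni e_2$ have dimensions $d-2$ and $2$. By Lemma 4, applied in an eigenbasis, a trajectory of $KO$ has the law of
$$c_t(K)\zeta_++c_t(-K)\zeta_-+Y_t/K. \tag{5}$$
Here $Y$ is a trajectory of $O/K$, each $\zeta_\pm$ is an isotropic Gaussian vector in $E_\pm$ with variance $1/(K^2-1)$ per coordinate, and the three are independent.

Given a trajectory of $O_v/K$, simulate two more coordinates to obtain $Y$. Independently draw a Haar orthogonal matrix $R$ and numbers $r_\pm\ge0$ distributed as $\|\zeta_\pm\|$. Set
$$X_t=R\big(c_t(K)r_+e_1+c_t(-K)r_-e_2+Y_t/K\big).$$
This simulation does not use $v$. We claim that, conditionally on $A=KROR^\top$, the process $X$ is a trajectory of $A$.

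To see this, realize $R=R'V$. Here $R'$ is Haar, and $V$ is independent and Haar on the group of orthogonal maps preserving $E_+$ and $E_-$. Then $A=KR'OR'^\top$. The vectors $r_+Ve_1$ and $r_-Ve_2$ have the joint law of $\zeta_+$ and $\zeta_-$. Since $V$ commutes with $O$, the process $VY$ has the law of $Y$ and is independent of $(V,r_\pm)$. So, given $R'$, the process $X$ is $R'$ times a copy of (5). This proves the claim.

Run $\hat A$ on $X$, and let $\hat O$ be the lower right $(d-2)\times(d-2)$ block of $R^\top\hat AR/K$. Then $\|\hat A-A\|\ge K\|\hat O-O_v\|$. By Lemma 5, the asserted error occurs with probability at least $\delta$ on average over $A$. It therefore does so for some $A$. ∎

### B.2 No Consistent Estimator

**Proof of Theorem 2.** Let $Y$ be a trajectory of $\frac12I_2$ with unit noise, started at $0$. By Lemma 4, under $(2I,I)$ the infinite trajectory has the law of
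$$X_t=c_t(2)\,\boldsymbol\zeta+Y_t/2, \tag{6}$$
where $\boldsymbol\zeta\sim\mathcal N(0,I_2/3)$ is independent of $Y$.

Under $(A_u,\Sigma_u)$, apply Lemma 4 along $u$. The component orthogonal to $u$ already has coefficient $1/2$ and noise variance $1/4$. So (6) holds again, now with $\boldsymbol\zeta=\zeta u$ and $\zeta\sim\mathcal N(0,1/3)$.

Let $\mathbb Q$ be the mixture of these laws over uniform $u$. Under $\mathbb Q$, the vector $\boldsymbol\zeta$ is independent of $Y$ and has an almost everywhere positive density on $\mathbb R^2$. Hence the law of the infinite trajectory under $(2I,I)$ is absolutely continuous with respect to $\mathbb Q$.

We have $\|A_u-2I\|=3/2$ for every $u$. By dominated convergence, $\|\hat A_T-2I\|\to3/2$ in $\mathbb Q$-probability. Convergence in probability passes to absolutely continuous laws. ∎

### B.3 The Quadratic Lower Bound

Let $J_k$ be the $k\times k$ matrix with ones on the diagonal and subdiagonal, and zeros elsewhere. Superscripts in parentheses denote coordinates. We first construct the two systems.

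**Lemma 6.** *Let $k\ge4$ and $A_1=J_k$. There are $\gamma\in(0,1/k!]$ and $P\succeq0$ with $\|P\|=1/7$ such that*
$$P=\gamma^2e_ke_k^\top+A_1^\top P(I+P)^{-1}A_1. \tag{7}$$
*The matrix $A_2=(I+P)^{-1}A_1$ satisfies $\rho(A_2)<1$ and $\|A_1-A_2\|\ge1/15$.*

*Proof.* For $\gamma>0$, consider minimizing
$$\sum_{t\ge0}\Big(\|u_t\|^2+\gamma^2\big(x_t^{(k)}\big)^2\Big)\quad\text{subject to}\quad x_{t+1}=A_1x_t+u_t.$$
This problem is controllable and observable. By the standard theorem on the linear quadratic regulator [19], its value is $x_0^\top P_\gamma x_0$, where $P_\gamma$ solves (7). The optimal closed loop is $(I+P_\gamma)^{-1}A_1$, and it has spectral radius less than one. The value is concave and nondecreasing in $\gamma^2$, so $P_\gamma$ is continuous and monotone in $\gamma$.

*Small $\gamma$.* The limit $P_0=\lim_{\gamma\to0}P_\gamma$ solves (7) with $\gamma=0$. Since $A_1$ is invertible, the range $V$ of $P_0$ is invariant under $A_1^\top$. The restriction of $A_1^\top$ to $V$ has determinant one. Taking determinants on $V$ in (7) gives $\det(I+P_0)=1$, so $P_0=0$.

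*The value $\gamma=1/k!$.* We show that $e_1^\top P_\gamma e_1\ge1/7$. Let $H$ be the lower triangular $k\times k$ matrix with $1/(4k)$ on the diagonal and $1/(2k)$ everywhere below it. Then $H+H^\top=\mathbf 1\mathbf 1^\top/(2k)$.

Put $M=(I+H)^{-1}$. Expanding $\|(I+H)Mv\|^2$ gives $\|v\|^2\ge\|Mv\|^2+(\mathbf 1^\top Mv)^2/(2k)$. Iterating,
$$\sum_{t\ge1}(\mathbf 1^\top M^tv)^2\le2k\|v\|^2. \tag{8}$$

For $0\le j\le k$, define $\lambda_t^{(j+1)}=\mathbf 1^\top M^tH^j\mathbf 1/k$. The entries of $H^j\mathbf 1$ are nonnegative and at most $(2k)^{-j}\binom{k+j-1}{j}\le1/j!$. By (8),
$$\sum_{t\ge1}\big(\lambda_t^{(j+1)}\big)^2\le2/(j!)^2. \tag{9}$$
Since $I-M=MH$, we have $\lambda_t^{(j)}-\lambda_{t+1}^{(j)}=\lambda_{t+1}^{(j+1)}$. So the vector $\lambda_t=(\lambda_t^{(1)},\dots,\lambda_t^{(k)})$ satisfies $\lambda_t-A_1^\top\lambda_{t+1}=\lambda_{t+1}^{(k+1)}e_k$.

Along the optimal trajectory from $x_0=e_1$, we have $x_t\to0$, while $\lambda_t$ stays bounded. Telescoping $\lambda_t^\top x_t$ gives
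$$1=\lambda_0^\top x_0=\sum_{t\ge0}\Big(\lambda_{t+1}^{(k+1)}x_t^{(k)}-\lambda_{t+1}^\top u_t\Big).$$
By Cauchy–Schwarz and (9),
$$1\le\Big(\frac2{(\gamma k!)^2}+\sum_{j\ge0}\frac2{(j!)^2}\Big)\,e_1^\top P_\gamma e_1\le7\,e_1^\top P_\gamma e_1 .$$

By continuity, some $\gamma\le1/k!$ has $\|P_\gamma\|=1/7$. Finally, (7) says that $A_1^\top(A_1-A_2)=P-\gamma^2e_ke_k^\top$. Since $\|A_1\|\le2$, we obtain $\|A_1-A_2\|\ge(1/7-\gamma^2)/2\ge1/15$. ∎

Next we show that summation has small norm on sequences orthogonal to polynomials. Let $\mathcal P_j\subset\mathbb R^T$ consist of the polynomials of degree less than $j$, restricted to $\{0,\dots,T-1\}$. Define $(\mathsf S\phi)_t=\sum_{s<t}\phi_s$.

**Lemma 7.** *If $1\le j<T$ and $\phi\perp\mathcal P_j$, then $\mathsf S\phi\perp\mathcal P_{j-1}$ and $\|\mathsf S\phi\|\le\frac T{2j}\|\phi\|$.*

*Proof.* The adjoint $(\mathsf S^\top f)_s=\sum_{t>s}f_t$ maps $\mathcal P_{j-1}$ into $\mathcal P_j$. This gives the first claim.

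For the second, we use the difference operator of the discrete Chebyshev polynomials,
$$(\mathcal Lf)_t=(t+1)(T-1-t)(f_t-f_{t+1})+t(T-t)(f_t-f_{t-1}).$$
It is symmetric, and it maps $t^i$ to $i(i+1)t^i$ plus terms of lower degree. So it preserves $\mathcal P_j$, and its eigenvalues on $\mathcal P_j^\perp$ are at least $j^2$. It follows that
$$j^2\operatorname{dist}(f,\mathcal P_j)^2\le\langle f,\mathcal Lf\rangle=\sum_{t=0}^{T-2}(t+1)(T-1-t)(f_{t+1}-f_t)^2\le\frac{T^2}4\sum_{t=0}^{T-2}(f_{t+1}-f_t)^2 .$$
Apply this inequality to $\mathsf S^\top f$, whose successive differences are $-f_{s+1}$. We get
$$\langle\mathsf S\phi,f\rangle\le\|\phi\|\operatorname{dist}(\mathsf S^\top f,\mathcal P_j)\le\frac T{2j}\|\phi\|\|f\|. \qquad ∎$$

Set $\Sigma_1=I$ and $\Sigma_2=(I+P)^{-1}$. We encode a path $x_0=0,x_1,\dots,x_T$ in $\mathbb R^k$ by $\omega_t=x_{t+1}-A_1x_t$, $0\le t<T$. This is a linear bijection onto $\mathbb R^{kT}$. Let $\mathcal Q$ be the subspace of those $\omega$ whose $k$ coordinate sequences all lie in $\mathcal P_k$.

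**Lemma 8.** *Let $T=\lfloor k^2/16\rfloor$. Consider the projection of $\omega$ onto $\mathcal Q^\perp$. The total variation distance between its laws under $(A_1,\Sigma_1)$ and $(A_2,\Sigma_2)$ tends to zero as $k\to\infty$.*

*Proof.* Under the first system, $\omega\sim\mathcal N(0,I)$. By (7), for all $x,x'$,
$$(x'-A_2x)^\top(I+P)(x'-A_2x)=\|x'-A_1x\|^2+x'^\top Px'-x^\top Px+\gamma^2\big(x^{(k)}\big)^2 .$$
Summing over time shows that under the second system $\omega\sim\mathcal N(0,(I+B)^{-1})$, where
$$\omega^\top B\omega=\gamma^2\sum_{t<T}\big(x_t^{(k)}\big)^2+x_T^\top Px_T\ge0 .$$

Let $\omega\in\mathcal Q^\perp$. The entries of $A_1^{T-1-s}$ are polynomials in $s$ of degree less than $k$. Therefore $x_T=\sum_sA_1^{T-1-s}\omega_s=0$.

Also, $x^{(k)}=\sum_{i=1}^k\mathsf S^i\omega^{(k+1-i)}$. For large $k$ we have $T\ge2k$, so repeated use of Lemma 7 gives
$$\|x^{(k)}\|\le\sqrt k\,\frac{(T/2)^k}{k!}\,\|\omega\| .$$
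Since $\gamma\le1/k!$ and $k!\ge(k/e)^k$,
$$\omega^\top B\omega\le k\Big(\frac{e^2T}{2k^2}\Big)^{2k}\|\omega\|^2\le\beta\|\omega\|^2,\qquad\beta=k\,16^{-k}.$$

We have $I-B\preceq(I+B)^{-1}\preceq I$. So under the second system, the covariance of the projection lies between $(1-\beta)I$ and $I$. Its KL divergence from the standard Gaussian is at most $kT\beta^2$, which tends to zero. Pinsker's inequality finishes the proof. ∎

**Proof of Theorem 3.** Let $k=\lfloor d/3\rfloor$. We work in dimension $3k$ and let any remaining coordinates be independent white noise. It suffices to treat $T=\lfloor k^2/16\rfloor$, which exceeds $d^2/200$ for large $d$.

*Step 1: hide the polynomial part.* Let $x^b$ be a trajectory of $(A_b,\Sigma_b)$ started at $0$, for $b=1,2$. Independently, let $q$ be an isotropic Gaussian vector in $\mathcal Q$ with variance $s^2$ per coordinate. Define $p_0=0$ and $p_{t+1}=A_1p_t+q_t$. Then $p$ is a vector polynomial of degree less than $2k$, and the path $x^b+p$ is encoded by $\omega+q$.

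As $s\to\infty$, a fixed shift in $\mathcal Q$ changes the law of $q$ by a vanishing amount in total variation. By dominated convergence, the same is true of replacing $\omega$ in $\omega+q$ by its projection onto $\mathcal Q^\perp$. By Lemma 8, for large $k$ we can therefore fix $s$ so that
$$\mathrm{TV}(x^1+p,\ x^2+p)\le1/10. \tag{10}$$

*Step 2: generate $p$ inside the system.* The entries of $h_t=J_{2k}^te_1$ are $\binom t0,\dots,\binom t{2k-1}$. They form a basis of the polynomials of degree less than $2k$. So there are $k\times2k$ matrices $G_b(q)$, linear in $q$, such that
$$G_b(q)h_t=p_{t+1}-A_bp_t .$$
For $L>0$, consider the random system
$$A=\begin{pmatrix}A_b&G_b(q)/L\\0&J_{2k}\end{pmatrix},\qquad\Sigma=\Sigma_b\oplus I,\qquad X_0=(0,Le_1).$$

Its second block of coordinates is $Lh_t+g_t$. Here $g$ is a trajectory of $J_{2k}$ started at $0$, independent of $(q,x^b)$, and its law does not depend on $b$. Its first block is $x_t^b+p_t+r_t/L$, where $r$ is the response of $A_b$ to the input $G_b(q)g_t$.

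Given $(q,g)$, the term $r/L$ is a deterministic shift of a nondegenerate Gaussian vector, and it tends to zero as $L\to\infty$. By dominated convergence, removing it changes the law of the data by a vanishing amount in total variation. The event $\|G_b(q)\|\le L$ also has probability tending to one, and we condition the prior on it.

By (10), for large $L$ the two resulting mixtures are within total variation $1/5$. Every system in their supports has $\rho(A)\le1$, $\|A\|\le3$ and $\frac78I\preceq\Sigma\preceq I$.

*Step 3: reduce to testing.* The upper left blocks of the two families differ by at least $1/15$. An estimate with error less than $1/30$ therefore determines $b$. Every test between the two mixtures has average error probability at least $(1-1/5)/2=2/5$. Hence some system in one of the supports satisfies the claim. ∎

## C OLS: Proofs

**Proof of Theorem 4, part 1.** Apply Theorem 3 to OLS, and change coordinates by $\Sigma^{-1/2}$. The new system has identity noise covariance and matrix $\Sigma^{-1/2}A\Sigma^{1/2}$. This matrix has spectral radius at most one and norm at most $3\sqrt{8/7}<4$. The OLS estimate transforms in the same way. So its error is at least $\sqrt{7/8}/30>1/33$ with probability at least $2/5$. ∎

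**Proof of Theorem 4, part 2.** Let $\mathbf W$ have rows $W_t^\top$, so that $(\hat A_{\rm ols}-A)^\top=\mathbf X^\dagger\mathbf W$. Write $\mathbf X=\mathbf X^\circ+\mathbf H$, where $\mathbf H$ has the deterministic rows $(A^tX_0)^\top$. Let the columns of $\mathbf B$ be an orthonormal basis of the column space of $\mathbf H$. Put $V=[\mathbf X^\circ\ \mathbf B]$.

The Schur form of $A$ is a diagonal contraction plus a strictly triangular matrix of norm at most $2K$. Hence $\|A^t\|\le\sum_{j<d}\binom tj(2K)^j$. By Markov's inequality and Lemma 3, with probability at least $0.95$,
$$\|\mathbf X^\circ\|\le(2KT)^{Cd},\qquad\sigma_{\min}(\mathbf X)\ge c\sqrt T/K. \tag{11}$$

For any $v$, we have $\mathbf Xv=Va$ with $a=(v,\mathbf B^\top\mathbf Hv)$. On the event (11),
$$\|a\|\le\|v\|+\|\mathbf Xv\|+\|\mathbf X^\circ v\|\le R\|\mathbf Xv\|,\qquad R=(2KT)^{C'd}.$$

Row $t$ of $V$ depends only on $W_0,\dots,W_{t-1}$. For a fixed unit vector $u$, the self-normalized bound [20, Theorem 1] states that, with probability at least $1-\delta$,
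$$\big\|(V^\top V+R^{-2}I)^{-1/2}V^\top\mathbf Wu\big\|^2\le\log\det(I+R^2V^\top V)+2\log(1/\delta).$$
Take $\delta=9^{-d}/20$ and use (G2). Together with (11), this shows that with probability at least $0.9$, the left side is at most $Cd^2\log(2KT)$ for all unit vectors $u$.

Since $a^\top(V^\top V+R^{-2}I)a\le2\|\mathbf Xv\|^2$, Cauchy–Schwarz gives
$$\langle\mathbf Xv,\mathbf Wu\rangle\le Cd\sqrt{\log(2KT)}\,\|\mathbf Xv\| .$$
So the projection of $\mathbf W$ onto the column space of $\mathbf X$ has norm at most $Cd\sqrt{\log(2KT)}$. Dividing by $\sigma_{\min}(\mathbf X)$ proves the claim. ∎
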